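\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Minimax Regret Bound for Lipschitzian Global Optimization of H\"older Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Gokcesu and Gokcesu: when suitably tuned, their bisection algorithm has average regret $O(T^{-\frac{\alpha}{n}})$ over $T$ queries of an $\alpha$-H\"older function of $n$ variables. Every query lies on the cut that it creates, so the queries can be placed in distinct boxes of the final partition. The theorem then follows from one application of Jensen's inequality to the volumes of these boxes, with no summation over the levels of the search tree. The proof keeps the full dependence on all parameters and gives absolute constants. It also covers $n=1$, where the original argument loses a logarithmic factor.
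\end{abstract}

\section{Introduction}

Global optimization asks for the minimum of a function that can only be evaluated point by point and need not be convex. Under Lipschitz continuity, the classical method of Piyavskii \cite{piyavskii} and Shubert \cite{shubert} builds a lower envelope from the past evaluations and queries its minimizer. Partition methods avoid this inner minimization by keeping one lower bound per cell and refining the most promising cell \cite{perevozchikov,munos}. Both approaches have been carried over to H\"older functions \cite{gourdin}. More generally, Vanderbei \cite{vanderbei} treats a continuous function as one that is Lipschitz up to an additive error.

The usual analysis of these methods concerns the best point found. Gokcesu and Gokcesu study the cumulative regret, which charges for every query. They bound it for the Piyavskii--Shubert method and its variants \cite{ggps}, and for a bisection algorithm on multivariate Lipschitz functions \cite{gglip}. In \cite{ggholder}, they show that the latter algorithm, run with a slope that depends on the horizon, is minimax optimal for H\"older functions. This is the theorem that we reprove. Their proof, the only one we know of, charges each query to the box of which it is the center. These boxes are nested, so the charges are added up by passing to a worst-case search tree and summing geometric series over its levels, for two different exponents.

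The closest work in technique is that of Ozaki and Liu \cite{ozaki}, who obtain the optimal cumulative regret of the Piyavskii--Shubert method on Lipschitz functions. They prove a separation inequality for pairs of queries, use it to construct disjoint cubes around the queries, and finish by comparing volumes and applying H\"older's inequality. For one variable, they obtain bounded regret by summing the pairwise inequality over neighboring points.

Our proof ends with the same kind of volume estimate, but it needs no separation inequality or packing construction. The algorithm already maintains a partition, and a three-line induction (Lemma~\ref{lem:match}) gives each query a box of its own in it. This observation is our contribution. It replaces the worst-case tree and both series of \cite{ggholder}, and it treats all dimensions alike. The other ingredients are the additive-error Lipschitz bound \cite{vanderbei,ggholder} and the standard comparison with a cell that contains a minimizer \cite{perevozchikov,munos,ggholder}. Both are proved where they are used.

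Section~\ref{sec:pre} states the problem and Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:regret} proves the regret bound and, for completeness, the matching lower bound.

\section{Preliminaries}\label{sec:pre}

Let $n\geq1$ and $\Omega=[0,1]^n$, and let $\norm{\cdot}$ be the Euclidean norm.

\begin{definition}\label{def:holder}
For $C>0$ and $0<\alpha<1$, a function $f:\Omega\to\mathbb{R}$ is $(C,\alpha)$-H\"older if
\begin{align*}
|f(x)-f(y)|\leq C\norm{x-y}^{\alpha}\quad\text{for all }x,y\in\Omega.
\end{align*}
\end{definition}

Fix such an $f$, a minimizer $x_*$, and $f_*=f(x_*)$. An algorithm chooses queries $x_1,\ldots,x_T$ in turn and observes their exact values. Its cumulative regret is
\begin{align*}
R_T=\sum_{t=1}^T\bigl(f(x_t)-f_*\bigr).
\end{align*}
The average regret is $R_T/T$, and it dominates the simple regret $\min_t f(x_t)-f_*$.

\section{The Algorithm}\label{sec:algorithm}

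We describe the algorithm of \cite{ggholder} in terms of boxes, which are always closed and axis-parallel. A box $H$ has center $c(H)$ and radius $r(H)$, the distance from its center to a corner. In the terminology of \cite{ggholder}, $r(H)$ is the norm of the edge vector. Put
\begin{align*}
\theta=2^{\frac1n},\qquad \Theta=\prod_{i=1}^n[0,\theta^{n-i}],\qquad V=r(\Theta).
\end{align*}
The sides of $\Theta$ have lengths in $[1,2)$, so $\Omega\subseteq\Theta$ and $V\leq\sqrt n$. A point of $\Theta$ is evaluated by first projecting it onto $\Omega$. Projection does not increase distances, so the extended $f$ is $(C,\alpha)$-H\"older on $\Theta$ and still has minimum $f_*$.

The algorithm takes a parameter $C_0>0$ and keeps a list of boxes, initially $\Theta$ alone. For $t=1,\ldots,T$, it does the following.
\begin{enumerate}
\item Select a listed box $Q_t$ of lowest score, breaking ties arbitrarily. In the first round, $Q_1=\Theta$.
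\item Query $x_t=c(Q_t)$.
\item Cut $Q_t$ in two by halving its longest side.\footnote{The formula in \cite[Definition 2]{ggholder} has $\arg\min$ for the index of this side. This is a misprint: the accompanying text and the proofs there use the longest side.} Replace it in the list by its halves, and give each half $H$ the score
\begin{align*}
s(H)=f(x_t)-C_0\,r(Q_t).
\end{align*}
\end{enumerate}
We call $Q_t$ the parent of its halves. At all times, the listed boxes cover $\Theta$ and have disjoint interiors.

Two elementary facts explain the roles of $\theta$ and $C_0$. First, halving the largest of the lengths $\theta^{n-1},\ldots,\theta,1$ leaves the lengths $\theta^{n-2},\ldots,1,\theta^{-1}$. By induction, every box is similar to $\Theta$, and a box $H$ with parent $P$ satisfies
\begin{align}
r(P)=\theta\,r(H),\qquad r(H)=V\left(\frac{\vol H}{\vol\Theta}\right)^{\frac1n}.\label{eq:shape}
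\end{align}

Second, define $\rho>0$ by $C\rho^{\alpha}=C_0\rho$, and set
\begin{align*}
\epsilon_0=C\rho^\alpha=C\,(C_0/C)^{\frac{\alpha}{\alpha-1}}.
\end{align*}
Then $Cd^\alpha\leq\epsilon_0$ for $0\leq d\leq\rho$, and $Cd^\alpha\leq C_0d$ for $d\geq\rho$. Hence
\begin{align}
|f(x)-f(y)|\leq C_0\norm{x-y}+\epsilon_0\quad\text{for all }x,y\in\Theta.\label{eq:lip}
\end{align}

\section{Regret analysis}\label{sec:regret}

We first bound the regret on the whole of a selected box, and not only at its center.

\begin{lemma}\label{lem:box}
For every $t$ and every $x\in Q_t$,
\begin{align*}
f(x)-f_*\leq 2\theta C_0\,r(Q_t)+2\epsilon_0.
\end{align*}
\begin{proof}
For $t=1$, use \eqref{eq:lip} and $\norm{x-x_*}\leq2r(\Theta)$. Let $t\geq2$, and let $H$ be any box listed at the start of round $t$. The center of its parent has value $s(H)+\theta C_0r(H)$ and is within distance $\theta r(H)$ of every $x\in H$. By \eqref{eq:lip},
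\begin{align*}
s(H)-\epsilon_0\leq f(x)\leq s(H)+2\theta C_0\,r(H)+\epsilon_0
\end{align*}
for all $x\in H$. Some listed box contains $x_*$, so the left inequality shows that the lowest score satisfies $s(Q_t)\leq f_*+\epsilon_0$. The right inequality with $H=Q_t$ gives the claim.
\end{proof}
\end{lemma}

We may therefore charge a query to any box that contains it. The next lemma lets us use boxes that do not overlap.

\begin{lemma}\label{lem:match}
After $t$ rounds, the queries $x_1,\ldots,x_t$ can be assigned to distinct listed boxes so that each lies in its box.
\begin{proof}
We use induction, the case $t=0$ being empty. When $Q_t$ is cut, at most one earlier query is assigned to it; move that query to a half that contains it. The new query $x_t$ is the center of $Q_t$ and lies in both halves, so assign it to a half that is still free.
\end{proof}
\end{lemma}

Having one sample per box is familiar from the trisection method DIRECT \cite{direct}, where it is built into the algorithm. Here the assignment exists only in the analysis. It gives \cite[Theorem 1]{ggholder} with explicit constants.

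\begin{theorem}\label{thm:main}
For all $n\geq1$, $T\geq1$ and $C_0>0$,
\begin{align}
R_T\leq 2\theta^2C_0VT^{\frac{n-1}{n}}+2\epsilon_0T.\label{eq:general}
\end{align}
In particular, if $C_0=\lambda_0CV^{\alpha-1}T^{\frac{1-\alpha}{n}}$ with $\lambda_0>0$, then
\begin{align}
R_T\leq\left(8\lambda_0+2\lambda_0^{\frac{\alpha}{\alpha-1}}\right)CV^\alpha T^{\frac{n-\alpha}{n}}.\label{eq:tuned}
\end{align}
\begin{proof}
By Lemma~\ref{lem:match}, the final list contains distinct boxes $H_1,\ldots,H_T$ with $x_t\in H_t$. Their relative volumes $p_t=\vol H_t/\vol\Theta$ sum to at most $1$. The parent of $H_t$ is a selected box that contains $x_t$, so Lemma~\ref{lem:box} and \eqref{eq:shape} give
\begin{align*}
f(x_t)-f_*\leq2\theta^2C_0V\,p_t^{1/n}+2\epsilon_0.
\end{align*}
By Jensen's inequality,
\begin{align*}
\frac1T\sum_{t=1}^Tp_t^{1/n}\leq\Bigl(\frac1T\sum_{t=1}^Tp_t\Bigr)^{1/n}\leq T^{-\frac1n},
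\end{align*}
and \eqref{eq:general} follows. For the stated $C_0$ we have $\epsilon_0=\lambda_0^{\frac{\alpha}{\alpha-1}}CV^\alpha T^{-\frac\alpha n}$. Substituting and using $\theta^2\leq4$ gives \eqref{eq:tuned}.
\end{proof}
\end{theorem}

For completeness, we also prove the lower bound. Its idea is not new: one hides a small well away from the queries, as in \cite{malherbe,gglip,ggholder}, and we place the well at random, as in \cite{ozaki}.

\begin{theorem}\label{thm:lower}
For every algorithm, possibly randomized, and every $T\geq1$, there is a $(C,\alpha)$-H\"older function on $\Omega$ with
\begin{align*}
\mathbb{E}[R_T]\geq\tfrac1{22}\,Cn^{\frac\alpha2}T^{\frac{n-\alpha}{n}}.
\end{align*}
Since $V\leq\sqrt n$, the bound \eqref{eq:tuned} is minimax optimal for constant $\lambda_0$. For $\lambda_0=1$, it is optimal up to an absolute factor.
\begin{proof}
Let $\delta=\sqrt n\,T^{-1/n}/11$, and for $z\in\Omega$ let
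\begin{align*}
f_z(x)=C\min\{\norm{x-z},\delta\}^\alpha.
\end{align*}
This function has minimum $0$. It is $(C,\alpha)$-H\"older because $|a^\alpha-b^\alpha|\leq|a-b|^\alpha$ for $a,b\geq0$.

Fix the internal randomness of the algorithm, and let $y_1,\ldots,y_T$ be its queries when every answer is $C\delta^\alpha$. If $z$ is farther than $\delta$ from all of them, then the algorithm makes these same queries on $f_z$ and has regret $TC\delta^\alpha$.

A Euclidean ball of radius $\delta$ lies in an $\ell_1$-ball of radius $\sqrt n\,\delta$. Since $n!\geq(n/e)^n$, its volume is at most
\begin{align*}
\frac{(2\sqrt n\,\delta)^n}{n!}\leq\left(\frac{2e}{11}\right)^n\frac1T\leq\frac1{2T}.
\end{align*}
So a uniformly random $z\in\Omega$ avoids the $T$ balls around the $y_t$ with probability at least $1/2$. Averaging also over the internal randomness, we find a $z$ with $\mathbb{E}[R_T]\geq TC\delta^\alpha/2$. The claim follows from $11^\alpha\leq11$.
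\end{proof}
\end{theorem}

\begin{remark}
The estimate in \cite{ggholder} passes through $\sum_t r(Q_t)$ and contains the factor $1/(\theta^{n-1}-1)$, so it requires $n\geq2$. For $n=1$, a constant $f$ and $T=2^K-1$, the algorithm proceeds level by level and this sum equals $V\log_2(T+1)$. A bound through that sum therefore loses a logarithm, whereas $\sum_t r(H_t)\leq V$.
\end{remark}

\begin{remark}
The proof of \eqref{eq:general} uses the regularity of $f$ only through \eqref{eq:lip}. If $f$ is $L$-Lipschitz and $C_0=L$, we may take $\epsilon_0=0$. This recovers the bound $O(L\sqrt n\,T^{\frac{n-1}{n}})$ of \cite{gglip}. For $n=1$ it gives $R_T\leq4L$, a counterpart for this algorithm of the bound $2L$ proved in \cite{ozaki} for the Piyavskii--Shubert method.
\end{remark}

Finally, \eqref{eq:general} contains the result of \cite{ggholder} on a misspecified exponent.

\begin{corollary}
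Fix $C$, $\alpha$ and $n$, and let $C_0=T^{\frac{1-\alpha'}{n}}$ with $0\leq\alpha'\leq1$. Then $R_T=O(T^{g(\alpha')})$, where
\begin{align*}
g(\alpha')=1-\frac1n\min\left\{\alpha',\ \frac{\alpha(1-\alpha')}{1-\alpha}\right\}.
\end{align*}
The function $g$ is piecewise linear, equals $1$ at both endpoints, and has minimum $g(\alpha)=1-\alpha/n$.
\begin{proof}
Substitution in \eqref{eq:general} gives
\begin{align*}
R_T\leq8V\,T^{1-\frac{\alpha'}{n}}+2C^{\frac1{1-\alpha}}\,T^{1-\frac{\alpha(1-\alpha')}{n(1-\alpha)}}.
\end{align*}
The first exponent decreases in $\alpha'$, the second increases, and they agree at $\alpha'=\alpha$.
\end{proof}
\end{corollary}

\end{document}
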